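# One linear dependency but not two: the limits of smoothing in a QP-free feasible method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far linear independence of the active gradients can be weakened in the smoothed QP-free feasible method of Zhang, Li and Zhao, whose unsmoothed case is the method of Qi and Qi. Let the smoothing parameter be a continuous function of the KKT residual and the least slack. If it does not vanish with the slack, as in the published algorithm, the iterates can converge to a non-KKT point of a quadratic program with one constraint. The published global convergence theorem is therefore false. If it does vanish, we prove, under the original hypothesis on the Hessian estimates, that a limit point is a KKT point whenever the constant rank condition holds there and the active gradients have at most one linear dependency. Neither condition can be dropped. With two dependencies, we give a strictly convex quadratic program on which every smoothing rule that does not see the current Hessian estimate fails for suitable bounded, uniformly positive definite estimates. With one dependency and no constant rank, the method can fail with identity estimates.

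## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $G=(g_1,\dots,g_m)^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We study

$$\min f(x)\quad\text{s.t.}\quad x\in D=\{x\mid G(x)\le0\}.\tag{NLP}$$

Put $E=\{x\mid G(x)<0\}$ and $\mathcal L(x,\lambda)=f(x)+\lambda^TG(x)$. We call $x\in D$ a KKT point if $\nabla_x\mathcal L(x,\lambda)=0$ and $\lambda^TG(x)=0$ for some $\lambda\ge0$. With $J(x)=\{i\mid g_i(x)=0\}$, the *number of linear dependencies* at $x$ is

$$q(x)=|J(x)|-\operatorname{rank}\{\nabla g_i(x)\mid i\in J(x)\}.$$

The linear independence constraint qualification (LICQ) says that $q(x)=0$.

Panier, Tits and Herskovits [9] showed how to solve (NLP) with feasible iterates and a few linear systems per iteration. Qi and Qi [11] rebuilt this method around the Fischer–Burmeister function. They proved that limit points are KKT points, assuming LICQ and bounded, uniformly positive definite Hessian estimates. Zhang, Li and Zhao [14] shifted the Hessian estimate and smoothed the Fischer–Burmeister function. Their Theorem 4.5 asserts the same conclusion with neither LICQ nor uniform positive definiteness. A similar assertion for a related method appears in [10].

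We ask how much of LICQ can be removed from this algorithm when the smoothing is chosen as well as possible. Call a smoothing rule *simple* if it is a continuous function of the KKT residual and the least slack, and *vanishing* if, in addition, it is zero at zero slack. We prove the following.

1. With a vanishing rule and the hypothesis of [14] on the Hessian estimates, a limit point $x^*$ is a KKT point if $q(x^*)\le1$ and the constant rank condition [6] holds at $x^*$ (Corollary 4.5). This follows from a more general geometric criterion (Theorem 4.4).
2. The bound $q\le1$ cannot be raised to $q\le2$, even for linear constraints. One quadratic program defeats every rule, simple or not, that does not see the current Hessian estimate. The estimates are chosen adversarially, but they are bounded and uniformly positive definite (Theorem 5.2).
3. Every simple rule that is not vanishing, including that of [14], fails on some problem with a single linear constraint (Theorem 6.1).
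4. For every vanishing rule, the constant rank condition is needed, even when the Mangasarian–Fromovitz condition holds everywhere (Theorem 6.2).

Thus the shift in [14] does remove uniform positive definiteness. Smoothing does not remove LICQ, while the unsmoothed method already tolerates one dependency of constant rank.

The threshold has a simple explanation. Near a face of $D$, the direction is close to a weighted least-squares solution of equations $\nabla g_i^Td=r_i$ with $r_i<0$. If there is only one linear relation among the gradients, all constraints on one side of that relation improve. A fixed combination of the slacks then grows, whatever the weights are. With two relations, alternating weights can drive the iterates into the face.

Jamming at nonstationary points goes back to Wolfe [13]. For interior methods, the closest published examples we know are those of Mascarenhas [8] for affine scaling on a degenerate linear program, and of Wächter and Biegler [12] for infeasible methods. Our threshold resembles the fact that the smallest cycling examples for the simplex method have two degenerate rows [4, 7]. The convergence proof uses a weighted least-squares identity from [2, 3] and a standard trapping argument, as in [1]. Our negative results concern this algorithm only. Other strictly feasible methods reach approximate Fritz John points with no constraint qualification [5].

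Section 2 states the algorithm and Section 3 shows that it is well defined. Section 4 proves convergence. Sections 5 and 6 contain the counterexamples, and Section 7 concludes.

## 2. Algorithm

Norms are Euclidean and $e=(1,\dots,1)^T$. Minima, maxima and powers of vectors are componentwise, and $\lambda_-=\min\{\lambda,0\}$. Let $\phi_0(a,b)=\sqrt{a^2+b^2}-a-b$. Let $\Phi_0(x,\lambda)$ be the vector formed from $\nabla_x\mathcal L(x,\lambda)$ and the numbers $\phi_0(-g_i(x),\lambda_i)$. Its zeros are the KKT pairs.

The algorithm carries a point $x^k\in E$ and two multiplier estimates $\mu^k>0$ and $\bar\lambda^k$. Let $A_k$ have columns $a_i=\nabla g_i(x^k)$, and put

$$s_i^k=-g_i(x^k),\qquad \sigma_k=\min_is_i^k,\qquad R_k=\|\Phi_0(x^k,\bar\lambda^k)\|.$$

For a smoothing parameter $\epsilon^k\ge0$, define

$$\rho_i^k=\sqrt{(s_i^k)^2+(\mu_i^k)^2+2(\epsilon^k)^2},\qquad \xi_i^k=1-\frac{s_i^k}{\rho_i^k},\qquad \eta_i^k=-\sqrt{2\Big(1-\frac{\mu_i^k}{\rho_i^k}\Big)}.$$

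For $r\in\mathbb R^m$, let $(d(r),\lambda(r))$ solve

$$\begin{bmatrix}B_k&A_k\\ \operatorname{diag}(\xi^k)A_k^T&\operatorname{diag}(\eta^k)\end{bmatrix}\begin{bmatrix}d\\ \lambda\end{bmatrix}=\begin{bmatrix}-\nabla f(x^k)\\ \operatorname{diag}(\xi^k)\,r\end{bmatrix},\tag{1}$$

where $B_k$ is specified below.

**Algorithm 2.1.**

*Step 0. Initialization.* Fix $\alpha\in(0,\frac12)$, $\beta,\theta\in(0,1)$, $\nu>2$, $c_1\in[0,1)$ and $0<\bar\mu<\infty$. Take $x^0\in E$, $0<\mu^0\le\bar\mu e$ and $\bar\lambda^0=\mu^0$.

*Step 1. Search direction.* Stop if $\nabla f(x^k)=0$. Otherwise choose $\epsilon^k\ge0$, and then a symmetric positive definite matrix $H_k$. Put $c^k=c_1\min\{1,R_k^\nu\}$ and $B_k=H_k+c^kI$.

1. Compute $(d^{k0},\lambda^{k0})=(d(0),\lambda(0))$ and $d^{k1}=d((\lambda_-^{k0})^3)$.
2. Compute $(d^k,\lambda^k)=(d(r^k),\lambda(r^k))$, where
$$r^k=(\lambda_-^{k0})^3-\tau_ke,\qquad \tau_k=\frac{(1-\theta)\,|\nabla f(x^k)^Td^{k1}|\,\|d^{k1}\|^\nu}{1+|e^T\lambda^{k0}|\,\|d^{k1}\|^\nu}.$$
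3. Let $I_k=\{i\mid s_i^k\le\lambda_i^k\}$. Let $\hat d^k$ minimize $d^TH_kd$ subject to
$$g_i(x^k+d^k)+a_i^Td=-\varphi^k,\qquad i\in I_k,\tag{2}$$
where $\varphi^k\ge\min\{\|d^k\|^2,\|d^k\|^3\}$. Set $\hat d^k=0$ if (2) is inconsistent or the minimizer is longer than $d^k$.

*Step 2. Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x(t)=x^k+td^k+t^2\hat d^k$ lies in $E$ and satisfies $f(x(t))\le f(x^k)+\alpha t\nabla f(x^k)^Td^k$.

*Step 3. Update.* Set
$$x^{k+1}=x(t_k),\qquad\bar\lambda^{k+1}=\min\{\lambda^{k0},\bar\mu e\},\qquad\mu^{k+1}=\min\{\max\{\lambda^{k0},\|d^k\|e\},\bar\mu e\},$$
and return to Step 1.

**Remark 2.2.** The choice $\epsilon^k=R_k^\nu$, $c_1>0$ gives the algorithm of [14]. The choice $\epsilon^k=0$, $c_1=0$ gives that of [11]. Those papers write $d^k$ as a combination of two solutions of (1), which equals $d(r^k)$ by linearity. They also fix a formula for $\varphi^k$, of which we need only the stated lower bound. All our proofs remain valid if the correction is skipped at any iteration.

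**Definition 2.3.** A *smoothing rule* is any way of choosing $\epsilon^k$ from the problem and the quantities available before $H_k$ is chosen. A rule is *simple* if $\epsilon^k=\omega(R_k,\sigma_k)$ for a continuous $\omega:[0,\infty)^2\to[0,\infty)$. A simple rule is *vanishing* if $\omega(R,0)=0$ for all $R$.

## 3. Implementation of the algorithm

The standing assumptions of [14] are the following. In (A2) we add a clause for the unshifted method.

**(A1)** $E$ is nonempty, and $\{x\in D\mid f(x)\le f(x^0)\}$ is compact.

**(A2)** The matrices $H_k$ are positive definite and bounded. If $c_1=0$, they are uniformly positive definite.

We omit the index $k$ when no confusion can arise. Put $w_i=\xi_i/|\eta_i|>0$, $W=\operatorname{diag}(w)$ and $M=B+AWA^T$. The matrix $M$ is positive definite, and (1) is equivalent to

$$Md(r)=-\nabla f+AWr,\qquad\lambda(r)=W(A^Td(r)-r).\tag{3}$$

The smoothing therefore enters only through the weights $w_i$.

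**Lemma 3.1.** *Let $\hat w_i=\big((\mu_i^2+2\epsilon^2)/(s_i^2+2\epsilon^2)\big)^{1/2}$. Then $w_i\le\hat w_i\le\max\{1,\mu_i/s_i\}$. If $s_i\le\mu_i$, then $w_i\ge\hat w_i/4\ge1/4$.*

**Proof.** We have

$$\xi_i=\frac{\mu_i^2+2\epsilon^2}{\rho_i(\rho_i+s_i)},\qquad\eta_i^2=\frac{2(s_i^2+2\epsilon^2)}{\rho_i(\rho_i+\mu_i)}.$$

Both denominators lie in $[\rho_i^2,2\rho_i^2]$. Hence $w_i/\hat w_i$ lies between $1/(2\sqrt2)$ and $1$ times the number $\sqrt{\mu_i^2+2\epsilon^2}/\rho_i$. This number is at most $1$, and it is at least $1/\sqrt2$ when $s_i\le\mu_i$. The bounds on $\hat w_i$ are immediate. □

The next estimate is essentially Lemma 3.4 of [14].

**Lemma 3.2.** *If $\nabla f(x^k)\ne0$, then*

$$\nabla f^Td^{k1}\le-(d^{k0})^TBd^{k0}-\sum_i(\lambda^{k0}_-)_i^4<0,\qquad\nabla f^Td^k\le\theta\,\nabla f^Td^{k1},$$

*and the line search terminates.*

**Proof.** By (3), $d^{k0}\neq0$ and $\nabla f^Td(r)=-(d^{k0})^TMd^{k0}-r^T\lambda^{k0}$. This gives the first inequality. The second follows from $\tau_k|e^T\lambda^{k0}|\le(1-\theta)|\nabla f^Td^{k1}|$. Since $x^k\in E$ and $d^k$ is a descent direction, every sufficiently small $t$ passes both tests. □

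## 4. Global convergence

Suppose the algorithm generates an infinite sequence. Let $x^*$ be a limit point, which exists under (A1), and put $J=J(x^*)$. A *basis* is a set $K\subset J$ such that $\{\nabla g_i(x^*)\}_{i\in K}$ is a basis of the span of the active gradients. We use two conditions at $x^*$.

**(A3)** (Constant rank.) For every $J'\subset J$, the rank of $\{\nabla g_i(x)\}_{i\in J'}$ is constant near $x^*$.

**(A4)** (Common ray.) Either $J=\emptyset$, or some vector $\ell\ne0$ belongs to $\operatorname{cone}\{\nabla g_i(x^*)\mid i\in K\}$ for every basis $K$.

Write $A_K(x)$ for the matrix with columns $\nabla g_i(x)$, $i\in K$. Under (A3), all points near $x^*$ have the same bases, and the pseudoinverses $A_K(x)^+$ are continuous there. Linear constraints always satisfy (A3).

We need three lemmas. The first is known.

**Lemma 4.1** ([2, 3]). *Let $A\neq0$ be a matrix, let $W$ be a positive diagonal matrix, and let $\lambda=WA^Tu$. Then $\lambda$ is a convex combination of the vectors $A_K^+A\lambda$, padded with zeros, where $K$ runs over the column bases of $A$.*

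For $A$ of full row rank, this is the Cauchy–Binet expansion of $WA^T(AWA^T)^{-1}$, with coefficients proportional to $\det W_K(\det A_K)^2$. The general case follows by taking coordinates in the range of $A$.

**Lemma 4.2.** *Assume (A2) and (A3), and suppose that $x^*$ is not a KKT point. For any smoothing rule, there are a neighbourhood $U$ of $x^*$ and constants $c,C>0$ such that, whenever $x^k\in U$,*

$$\|\lambda^{k0}\|,\ \|r^k\|,\ \|d^k\|\le C,\qquad\nabla f(x^k)^Td^k\le-c,\qquad\|d^k\|\ge c,\qquad\tau_k\ge c.$$

**Proof.** First, $R_k$ is bounded away from zero near $x^*$. Otherwise take iterates tending to $x^*$ with $R_k\to0$. We have $\bar\lambda^k\le\bar\mu e$, and $\phi_0(a,b)\ge|b|$ for $b<0$. So $\bar\lambda^k$ is bounded, and a limit is a KKT multiplier for $x^*$, a contradiction. By (A2), both $B$ and $B^{-1}$ are therefore bounded near $x^*$. By Lemma 3.1, so are the weights $w_i$ with $i\notin J$.

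Let $\|v\|=1$, $u=M^{-1}v$ and $\lambda=WA^Tu$. Then $u$ and the components $\lambda_i$ with $i\notin J$ are bounded. Hence so is

$$A_J\lambda_J=v-Bu-\sum_{i\notin J}\lambda_ia_i.$$

Lemma 4.1 and (A3) now bound $\lambda_J$. Thus $WA^TM^{-1}$ and its transpose are bounded, whatever the active weights are. By (3), this bounds $\lambda^{k0}$, $d^{k1}$, $\tau_k$, $r^k$ and $d^k$ in turn.

Suppose that $\nabla f^Td^{k1}\to0$ along iterates tending to $x^*$. By Lemma 3.2, $d^{k0}\to0$ and $\lambda_-^{k0}\to0$. Also $\lambda_i^{k0}=w_ia_i^Td^{k0}\to0$ for $i\notin J$. The first row of (1) then shows that a limit of $\lambda^{k0}$ is a KKT multiplier, again a contradiction. So $\nabla f^Td^{k1}$ is bounded away from zero near $x^*$, and hence so is $\|d^{k1}\|$. The remaining bounds follow from Lemma 3.2 and the formula for $\tau_k$. □

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, the whole sequence converges to $x^*$, and $t_k\to0$.*

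**Proof.** The values $f(x^k)$ decrease to $f(x^*)$. Since $\|\hat d^k\|\le\|d^k\|$, there is $c'>0$ such that

$$f(x^k)-f(x^{k+1})\ge\alpha ct_k\ge c'\|x^{k+1}-x^k\|\qquad\text{when }x^k\in U.$$

Let $U$ contain the ball of radius $2\delta$ about $x^*$. Choose $k$ with $\|x^k-x^*\|<\delta$ and $f(x^k)-f(x^*)<c'\delta$. By induction, all later iterates stay in this ball. Summing the displayed inequality shows that the path has finite length and that $\sum t_k<\infty$. □

**Theorem 4.4.** *Let the smoothing rule be vanishing and let (A2) hold. Every limit point at which (A3) and (A4) hold is a KKT point.*

**Proof.** Suppose that such a point $x^*$ is not a KKT point. Then Lemmas 4.2 and 4.3 apply.

If $J=\emptyset$, then for large $k$ the step $t_k/\beta\le1$ gives a point of $E$. It also passes the descent test, since $t_k\to0$, $\nabla f$ is continuous, $d^k$ is bounded and $\nabla f^Td^k\le-c$. This contradicts the choice of $t_k$.

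Now let $J\ne\emptyset$. For large $k$ we have $\mu^k\ge\min\{c,\bar\mu\}e$. The residuals $R_k$ are bounded and $\sigma_k\to0$, so $\epsilon^k\to0$. By Lemma 3.1, $w_i\to\infty$ for every $i\in J$.

Take $\ell$ from (A4), and let $\ell_k$ be its orthogonal projection onto the range of $A_J=A_J(x^k)$. By (A3), $\ell_k\to\ell$, and the least positive singular value of $A_J$ stays away from zero. Define $u_k$ in the range of $A_J$, and a vector $p^k$, by

$$A_JW_JA_J^Tu_k=\ell_k,\qquad p^k=W_JA_J^Tu_k.$$

Then $u_k\to0$. By Lemma 4.1, $p^k$ is a convex combination of the vectors $A_K(x^k)^+\ell_k$, whose limits are nonnegative by (A4). So $p^k$ is bounded. Each of its limit points $p$ satisfies $p\ge0$ and $A_J(x^*)p=\ell\neq0$.

By (3), $A_J^Td^k=r_J^k+W_J^{-1}\lambda_J^k$. Taking the inner product with $p^k$ gives

$$\ell_k^Td^k=(p^k)^Tr_J^k+u_k^TA_J\lambda_J^k.$$

The vector $A_J\lambda_J^k=-\nabla f-Bd^k-\sum_{i\notin J}w_i(a_i^Td^k-r^k_i)a_i$ is bounded, so the last term tends to zero. Also $r^k$ is bounded and $r^k\le-ce$. Hence $\limsup\ell^Td^k<0$.

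Since $t_k\to0$ and $d^k,\hat d^k$ are bounded, there is $c''>0$ such that

$$\ell^T(x^{k+1}-x^k)\le-c''\|x^{k+1}-x^k\|$$

for all large $k$. Summing from $k$ onwards gives $\ell^T(x^k-x^*)\ge c''\|x^k-x^*\|$.

On the other hand, $\ell$ is the gradient at $x^*$ of $\sum_{i\in J}p_ig_i$. This function is zero at $x^*$ and negative at $x^k$. Therefore $x^k\neq x^*$ and $\ell^T(x^k-x^*)\le o(\|x^k-x^*\|)$, a contradiction. □

**Corollary 4.5.** *Let the smoothing rule be vanishing and let (A2) hold. Every limit point $x^*$ that satisfies (A3) and $q(x^*)\le1$ is a KKT point.*

**Proof.** We verify (A4). It is clear if $q(x^*)=0$. Otherwise let $\sum_{i\in J}\chi_i\nabla g_i(x^*)=0$ be the nontrivial relation, which is unique up to scale, and let $S$ be the support of $\chi$.

We claim that $\chi$ has entries of both signs. If not, fix $j\in S$. The functions $g_i$ with $i\in S\setminus\{j\}$ have independent gradients at $x^*$, so they are part of a $C^1$ coordinate system centred there. By (A3), near $x^*$ the gradient $\nabla g_j$ is a combination of their gradients. The coefficients are continuous, and they are negative because they equal $-\chi_i/\chi_j$ at $x^*$. Integrating along coordinate segments from $x^*$ gives $g_j\ge0$ at every nearby point where these $g_i$ are negative. This is impossible, since $x^*$ is a limit of points of $E$.

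Now use the Radon partition of the relation and put

$$\ell=\sum_{\chi_i>0}\chi_i\nabla g_i(x^*)=\sum_{\chi_i<0}|\chi_i|\nabla g_i(x^*).$$

By uniqueness of the relation, $\ell\ne0$. Every basis has the form $J\setminus\{j\}$ with $j\in S$, and one of the two sums omits $j$. So (A4) holds. □

**Remark 4.6.** Condition (A4) also covers some points with many dependencies. For example, it holds if one active gradient lies outside the span of the others, because that gradient belongs to every basis.

## 5. Failure with two linear dependencies

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, and let

$$n_1=(1,1)^T,\quad n_2=(1,2)^T,\quad n_3=(-1,2)^T,\quad n_4=(-1,1)^T.$$

For a large number $N$, consider

$$\min\ \tfrac12\big(y_1^2+(y_2-1)^2+(z+1)^2\big)\quad\text{s.t.}\quad g_i(x)=-N^2n_i^Ty\le0,\quad i=1,\dots,4.\tag{4}$$

Here $E=\{|y_1|<y_2\}$. Conditions (A1) and (A3) hold, and the only KKT point is the interior point $(0,1,-1)$. We have $q=2$ on the edge $y=0$ and $q=0$ elsewhere. Condition (A4) fails on the edge, since the cones of the bases $\{1,2\}$ and $\{3,4\}$ meet only at zero.

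The reflection $y_1\mapsto-y_1$, together with the exchange of indices $1\leftrightarrow4$ and $2\leftrightarrow3$, preserves the problem. Put

$$P=n_4^Ty,\qquad Q=n_1^Ty,\qquad L=\frac4{\sqrt\beta},\qquad l=\frac{1-\sqrt\beta}{2L+2}.$$

We call $(x,\mu)$ a *trapped state* if $x\in E$ and

$$y_2\le N^{-24},\qquad l\le Q/P\le L,\tag{5}$$

$$\mu_1,\mu_2\in\Big[\frac\beta{16}N^{-4},\frac{16}\beta N^{-4}\Big],\qquad\mu_3=\mu_4\in\Big[\frac12N^{-5},2N^{-5}\Big].\tag{6}$$

In this section, the positive constants $c$, $C$ and those implied by $O$, $\lesssim$ and $\asymp$ depend only on $\beta$. We take $N$ sufficiently large in terms of $\beta$ and $\bar\mu$.

**Lemma 5.1.** *Let $(x,\mu)$ be a trapped state with $|z|\le1/10$. For every $\epsilon\ge0$ and every shift $c^k\in[0,1]$, there is a matrix $H$ with $I\preceq H\preceq6N^5I$ such that one iteration produces the reflection $(x^+,\mu^+)$ of a trapped state, and*

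$$y_2^+\le(1-c)y_2,\qquad|z^+-z|\le CN^9y_2.$$

**Proof.** We make the iterate move almost along $v=(2,-1)^T$. Note that

$$(n_1^Tv,\,n_2^Tv,\,n_3^Tv,\,n_4^Tv)=(1,0,-4,-3).$$

*(a) The weights.* Since $y_2=(P+Q)/2$, the four slacks are comparable by (5). They are at most $3N^{-22}$, so $s_i\le\mu_i$. Lemma 3.1 and (6) give

$$w_1\asymp w_2,\qquad w_3\asymp w_4\ge\tfrac14,\qquad1\lesssim w_1/w_4\lesssim N.\tag{7}$$

They also give two alternatives:

$$w_1/w_4\asymp N\ \text{ if }\epsilon\le N^{-5},\qquad w_4\asymp1\ \text{ if }\epsilon>N^{-5}.\tag{8}$$

Since $\mu_3=\mu_4$ and $1\le s_3/s_4\le(3+L)/2$, we have more precisely

$$\frac1{2(3+L)}\le\frac{w_3}{w_4}\le4.\tag{9}$$

By (7), both eigenvalues of $\bar M=18I+N^4\sum_iw_in_in_i^T$ are of order $N^4w_1$.

*(b) The matrix $H$.* Let $\vartheta\in[1,1/\beta]$, to be fixed in (e). Put

$$\Gamma_1=\frac{\vartheta N^{-6}}{w_4},\qquad h=\frac{\Gamma_1\bar Mv+\nabla_yf}{1+z},\qquad b=(1+z)N^5.$$

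By (7), $\|\Gamma_1\bar Mv\|=O(1/N)$, so $\|h\|\le2$. Define the symmetric matrix $B$ by

$$d^TBd=18\|d_y\|^2+b\,(d_z+h^Td_y)^2.$$

Since $\|d\|^2\le9\|d_y\|^2+2(d_z+h^Td_y)^2$, we have $2I\preceq B\preceq(18+5b)I$. Thus $H=B-c^kI$ has the stated bounds.

The $z$-row of (3) reads $b(d_z+h^Td_y)=-(1+z)$. Substituting this into the $y$-rows gives

$$d_y(r)=\Gamma_1v-N^2\bar M^{-1}\sum_iw_ir_in_i,\qquad d_z(r)=-N^{-5}-h^Td_y(r).\tag{10}$$

The term of $d_y(r)$ that depends on $r$ is $O(\|r\|/N^2)$.

*(c) The direction.* Taking $r=0$ in (10) and (3) gives

$$\lambda^{k0}=\vartheta N^{-4}\,(-w_1/w_4,\ 0,\ 4w_3/w_4,\ 3)^T.\tag{11}$$

Put $\Gamma_3=|\lambda_1^{k0}|^3/N^2$ and $\Gamma=\Gamma_1+\Gamma_3$. By (7),

$$N^{-14}\lesssim\Gamma_3\lesssim N^{-11},\qquad N^{-14}\lesssim\Gamma\lesssim N^{-6}.$$

By (10),

$$d_y^{k1}=\Gamma_1v+\Gamma_3N^4w_1\bar M^{-1}n_1.$$

If $\epsilon\le N^{-5}$, then (8) gives $\bar Mv=N^4w_1(n_1+O(1/N))$, so the second term is $\Gamma_3(v+O(1/N))$. If $\epsilon>N^{-5}$, then $\Gamma_1\asymp N^{-6}$, while $\Gamma_3$ and the second term are $O(N^{-11})$. In both cases $d_y^{k1}=\Gamma(v+O(1/N))$, and so $\|d^{k1}\|=O(N^{-5})$.

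Since $\nu>2$, we get $\tau_k\le\|\nabla f\|\,\|d^{k1}\|^3=O(N^{-15})$. The term $-\tau_ke$ therefore changes $d_y$ by $O(N^{-17})$. The search direction $d=d^k$ satisfies

$$d_y=\Gamma\big(v+O(1/N)\big),\qquad d_z=-N^{-5}\big(1+O(1/N)\big).\tag{12}$$

By (11) and (12), $\mu_1^+=\mu_2^+=\|d\|$, $\mu_3^+=\lambda_3^{k0}$ and $\mu_4^+=\lambda_4^{k0}$. By (9) and (12), the reflection of $\mu^+$ satisfies (6).

*(d) The correction.* For $i=3,4$, equations (3) and (12) give

$$\lambda_i^k=w_i(-N^2n_i^Td_y+\tau_k)\gtrsim N^{-12}.$$

Hence $\{3,4\}\subset I_k$. If $\hat d\ne0$, then (2) forces $g_3=g_4$ at $x+d+\hat d$. The $y_2$-coordinate of that point is therefore zero.

Let $d_2$ be the second entry of $d_y$. The $y_2$-coordinate of $x(t)$ equals

$$y_2+td_2\quad\text{if }\hat d=0,\qquad(1-t)\big((1+t)y_2+td_2\big)\quad\text{if }\hat d\ne0.$$

By (12), both are nonpositive for $3y_2/\Gamma\le t\le1$. All such steps are rejected.

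For $t\le3y_2/\Gamma=O(N^{-10})$, we have $t\|\hat d\|=O(N^{-15})=O(\Gamma/N)$. For these steps the $y$-part of $x(t)$ is $y+t\Gamma(v+O(1/N))$, and so

$$P(t)=P-3t\Gamma\big(1+O(1/N)\big),\qquad Q(t)=Q+t\Gamma\big(1+O(1/N)\big).\tag{13}$$

These steps pass the descent test. Indeed $\nabla f^Td\le-\frac12N^{-5}$, and $f(x(t))-f(x)=t\nabla f^Td+O(t^2N^{-5})$.

*(e) The step.* The weights do not depend on $\vartheta$. Hence $\Gamma_1$ is proportional to $\vartheta$ and $\Gamma_3$ to $\vartheta^3$. As $\vartheta$ runs over $[1,1/\beta]$, the number $\Gamma$ grows continuously by a factor of at least $1/\beta$. We can thus fix $\vartheta$ so that

$$3\beta^j\Gamma=\sqrt\beta\,P$$

for an integer $j$. We have $j\ge1$ and $\beta^j\le3y_2/\Gamma$, because $P\le2y_2\le2N^{-24}$.

By (13), $x(\beta^j)\in E$. Every larger trial step is rejected, either by (d) or because (13) makes $P(t)$ negative. So $t_k=\beta^j$.

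After reflection, the new values of $P$ and $Q$ are $P^+=Q(t_k)$ and $Q^+=P(t_k)$. By (13),

$$Q+\tfrac14\sqrt\beta\,P\le P^+\le Q+P,\qquad\tfrac12(1-\sqrt\beta)P\le Q^+\le P.$$

Hence $l\le Q^+/P^+\le L$. Finally,

$$y_2^+\le y_2-\tfrac14\sqrt\beta\,P\le(1-c)y_2,\qquad|z^+-z|\le2t_k\|d\|\lesssim N^9y_2.\qquad\square$$

**Theorem 5.2.** *Fix the parameters of Algorithm 2.1. For sufficiently large $N$, problem (4) has a nonempty open set of starting points and an initial multiplier $\mu^0$ with the following property. For each of these starting points and every smoothing rule, there are matrices $I\preceq H_k\preceq6N^5I$ for which the iterates converge to a non-KKT point $x^*$ with $q(x^*)=2$.*

**Proof.** Take $\mu^0=(N^{-4},N^{-4},N^{-5},N^{-5})^T$. Take any $x^0\in E$ with $|z^0|<1/20$ that satisfies (5) strictly. Once the rule has chosen $\epsilon^k$, choose $H_k$ by Lemma 5.1 for even $k$, and by its reflection for odd $k$.

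The numbers $y_2^k$ decrease geometrically, and the total change of $z$ is $O(N^9y_2^0)=O(N^{-15})$. So $|z^k|\le1/10$ throughout, and the construction continues indefinitely.

The iterates converge to $x^*=(0,0,z^*)$ with $|z^*|\le1/10$. At this point $\partial f/\partial z>0$, while no constraint depends on $z$. Hence $x^*$ is not a KKT point. □

The rule $\epsilon^k=0$ with $c_1=0$ is included. So LICQ in the theorem of [11] cannot be replaced by linearity of the constraints and the existence of a Slater point either.

## 6. Further counterexamples

We now show that the other two hypotheses of Corollary 4.5, the vanishing rule and constant rank, are also needed. In both examples $x=(y,z)\in\mathbb R^2$, the parameters of Algorithm 2.1 and $\mu^0$ are arbitrary, and $H_k=I$ for all $k$.

**Theorem 6.1.** *For every simple rule that is not vanishing, there is a strictly convex quadratic program with one linear constraint on which the iterates converge to a non-KKT point from a nonempty open set of starting points.*

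**Proof.** By continuity, there is $\bar R>0$ with $\omega(\bar R,0)>0$. Consider

$$\min\ \tfrac12\big(y+\bar R/\sqrt2\big)^2+\tfrac12\big(z+\bar R/\sqrt2\big)^2\quad\text{s.t.}\quad-\kappa y\le0,$$

where $\kappa>0$. Its only KKT point is $(0,-\bar R/\sqrt2)$.

Suppose that $\|x^k\|\le\delta$ and $0\le\bar\lambda^k\le\bar\mu$. The following estimates hold uniformly as $\delta,\kappa\to0$.

Since $|\phi_0(a,b)|\le a$ for $a,b\ge0$, we have $R_k\to\bar R$. Hence $\epsilon^k\to\omega(\bar R,0)>0$, and the weight $w$ is bounded by Lemma 3.1. The matrix $M$ is diagonal and equals $(1+c^k)I+O(\kappa^2)$. So $d_y^{k0}<0$ and $\lambda^{k0}>0$, which gives $0\le\bar\lambda^{k+1}\le\bar\mu$. Moreover $\tau_k$ is bounded, and (3) gives

$$d^k=-\frac{\nabla f(0)}{1+c^k}+o(1).$$

For small $\delta$ and $\kappa$, therefore, $d_y^k\le-\bar R/4$ and $\|d^k\|\le2\bar R$.

If $I_k\ne\emptyset$, a solution of (2) has $y$-component $\varphi^k/\kappa-y^k-d_y^k$. This exceeds $2\bar R$ for small $\kappa$. So $\hat d^k=0$ in all cases, and

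$$\|x^{k+1}-x^k\|\le8(y^k-y^{k+1}).$$

Fix such $\kappa$ and $\delta<\bar R/2$. If $y^0>0$ and $\|x^0\|+8y^0<\delta$, induction shows that the whole path has length at most $8y^0$ and stays in the ball of radius $\delta$. Its limit is not a KKT point. □

In this example the Hessian of the Lagrangian is $I$, so the damped BFGS update of [14], started at $I$, gives exactly $H_k=I$. The rule $\omega(R,\sigma)=R^\nu$ is not vanishing. Hence Lemma 4.4 and Theorem 4.5 of [14] are false, even under LICQ. The smoothing that keeps the limiting linear system nonsingular also keeps the weight of an active constraint bounded. The direction can then point out of the feasible set.

**Theorem 6.2.** *For every vanishing rule, there is a problem with a linear objective and two $C^2$ constraints on which the iterates converge to a non-KKT point from some starting point. The problem satisfies (A1), and at every feasible point it satisfies the Mangasarian–Fromovitz condition and $q\le1$.*

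**Proof.** We use

$$f=y-z,\qquad g_1=h(z)+p(z)-y,\qquad g_2=2\big(h(z)-p(z)-y\big),$$

with functions $h,p$ to be constructed. Both constraints decrease strictly in $y$. This gives the Mangasarian–Fromovitz condition and $q\le1$.

Let $\gamma=(1-\beta)/2$ and $z_k=-\gamma^k$. We arrange that $x^k=(y_k,z_k)$, with $y_0=0$, and that

$$h(z_k)=y_k-s_k,\qquad h'(z_k)=0,\qquad p(z_k)=0,\qquad p'(z_k)=\delta_k\tag{14}$$

for suitable $s_k,\delta_k>0$. The slacks at $x^k$ are then $s_k$ and $2s_k$. The gradients are $a_1=(-1,\delta_k)^T$ and $a_2=(-2,-2\delta_k)^T$.

*(a) The direction for infinite weights.* Write $\delta=\delta_k$ and $\Lambda=1/(4\delta)$. With $W^{-1}=0$, system (1) gives

$$\lambda^{k0}=\Lambda\big(2(1+\delta),\,-(1-\delta)\big)^T,\qquad d_y(r)=-\tfrac14(2r_1+r_2),\qquad d_z(r)=\Lambda(2r_1-r_2).$$

It follows that $\nabla f^Td^{k1}=-\Lambda^4(1-\delta)^4$ and $\tau_k=(1-\theta)\Lambda^3(1+O(\delta))$. Hence

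$$d_z^k=\theta\Lambda^4(1+O(\delta)),\qquad d_y^k=\tfrac14(4-3\theta)\Lambda^3(1+O(\delta)).$$

Choose $\bar\delta\in(0,\theta\gamma^3/16)$ so small that, for $0<\delta\le\bar\delta$,

$$8<\tfrac12\theta\Lambda^4<d_z^k<2\theta\Lambda^4,\qquad0<d_y^k<\frac{16\delta}\theta\,d_z^k.\tag{15}$$

*(b) Choice of the data.* Suppose that $x^k$, $\mu^k$ and $\bar\lambda^k$ are known. Let $\delta$ range over

$$\Sigma_k=\big[\tfrac12\beta\bar\delta\gamma^{4k},\ \bar\delta\gamma^{4k}\big].$$

As $s_k\to0$, the residual $R_k$ stays bounded. So $\epsilon^k\to0$ and $W^{-1}\to0$, uniformly on $\Sigma_k$. Since $A_k$ is invertible, the direction converges uniformly to the one in (a). Fix $s_k\in(0,\bar\delta\gamma^{4k}]$ so small that (15) holds for the true direction throughout $\Sigma_k$.

The number $d_z^k$ is continuous in $\delta$. By (15), it varies over $\Sigma_k$ by a factor greater than $1/\beta$. Choose $\delta_k\in\Sigma_k$ and an integer $j_k\ge1$ with $\beta^{j_k}d_z^k=z_{k+1}-z_k$. Put $y_{k+1}=y_k+\beta^{j_k}d_y^k$, and define $\mu^{k+1}$ and $\bar\lambda^{k+1}$ by Step 3.

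By (15), $y_k$ increases to a limit $y_\infty$, and $y_\infty-y_k=O(\gamma^{5k})$.

*(c) The functions.* On each interval $[z_k,z_{k+1}]$, let $h$ and $p$ be the quintic Hermite interpolants of (14), with zero second derivatives at the nodes. Extend them affinely to $z\le-1$. For $z\ge0$, put $h=y_\infty+z^3$ and $p=0$.

The data for $h-y_\infty$ and $p$ on the $k$th interval are $O(\gamma^{4k})$, and that interval has length $(1-\gamma)\gamma^k$. So these functions and their first two derivatives are $O(\gamma^{2k})$ there. Hence $h$ and $p$ are $C^2$. The function $h$ is bounded below and grows cubically as $z\to+\infty$, so (A1) holds.

*(d) The iteration.* Write $d=d^k$. By (15), we have $d_y\le d_z$ and

$$g_i(x^k+d)\ge d_z^3/8-d_z\ge7d_z,\qquad i=1,2.$$

Since $\|a_i\|\le3$ and $\|d\|\le2d_z$, every solution of (2) with $I_k\ne\emptyset$ is longer than $d$. Thus $\hat d^k=0$. The descent test always holds, because $f$ is linear.

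The step $\beta^{j_k}$ leads to $(y_{k+1},z_{k+1})\in E$. For a larger trial step $t$, put $T=td_z$. Then $T\ge(1+\beta)\gamma^k/(2\beta)\ge\gamma^k$, so $z_k+T\ge\gamma T$. Therefore

$$g_1(x(t))\ge\gamma^3T^3-\frac{16\delta_k}\theta T\ge T\Big(\gamma^{3+2k}-\frac{16\bar\delta}\theta\gamma^{4k}\Big)>0.$$

All larger steps are rejected, and the algorithm follows the constructed sequence.

Its limit is $(y_\infty,0)$. There both constraint gradients are multiples of $(1,0)^T$, while $\nabla f=(1,-1)^T$. The limit is not a KKT point. □

At this limit point (A4) holds and only (A3) fails. The two gradients are parallel there, but independent at every iterate.

## 7. Conclusions

Among simple smoothing rules, Algorithm 2.1 is globally convergent under LICQ, (A1) and (A2) exactly when the rule is vanishing. For these rules, LICQ can be weakened to one linear dependency of constant rank. Constant rank cannot be dropped, and no smoothing rule in the sense of Definition 2.3 allows two dependencies under (A2).

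Two questions remain. The matrices in Theorem 5.2 satisfy the hypotheses of [11, 14], but they are chosen adversarially. We do not know whether two dependencies among linear constraints can also defeat a vanishing rule with constant or BFGS matrices. We also do not know whether every configuration of linear constraints that violates the common ray condition (A4) can be made to fail.
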